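# The Mutual Information Gradient for Linear Discriminant Analysis via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chen et al. (2012) on the gradient of the mutual information between a class label and a noisy linear projection. One application of Jensen's inequality, under the posterior distribution, bounds the change in output entropy between any two projection matrices. Exchanging the matrices gives a bound from the other side, and the two bounds agree to first order. The proof uses no differentiation under an integral sign, no integration by parts, and no earlier identity between information and estimation. It covers every signal with finite second moments and, more generally, every signal whose minimum mean-square error is locally bounded. An example shows that the latter condition cannot be weakened to finiteness.

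## 1. Introduction

A natural way to design a linear projection for classification is to maximize the Shannon mutual information (MI) between the projected signal and the label. This objective rarely has a closed form. Chen et al. (2012, Theorem 2) showed that its gradient nevertheless has a simple expression in terms of minimum mean-square error (MMSE) matrices, so that gradient methods apply.

Their proof takes its analytic content from a result in communications theory, the gradient formula for linear vector Gaussian channels (Palomar & Verdú, 2006), which extends the scalar I-MMSE relation (Guo et al., 2005). The standard proofs of these identities either expand the MI of a weak incremental channel or differentiate an entropy integral. The most direct ones we know (Han & Song, 2016; Wadayama, 2025) are of the second kind. Their formal calculations are brief, but the interchanges of derivative and integral are justified separately or assumed.

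The contribution of this paper is a proof in which those interchanges do not arise. The ratio of the output densities for two projection matrices is a posterior average of the exponential of a quadratic. Jensen's inequality reduces it to the quadratic itself, whose mean is given by the MMSE matrix. The complete proof is in Section 2. Section 3 examines the hypothesis on the signal, and Section 4 compares the proof with earlier ones and credits its ingredients.

## 2. Main Result

Let the label $C\in\{1,\dots,M\}$ have probabilities $w_m>0$. Given $C=m$, let the signal $X\in\mathbb R^p$ have an arbitrary law $P_m$, so that its overall law is

$$P=\sum_{m=1}^M w_mP_m. \tag{1}$$

For $\Phi\in\mathbb R^{d\times p}$, the measurement is

$$Y=\Phi X+\epsilon, \tag{2}$$

where $\epsilon\sim\mathcal N(0,R^{-1})$ is independent of $(C,X)$ and has density $g$. The density of $Y$ and the posterior of $X$ are

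$$p_\Phi(y)=\int g(y-\Phi x)\,P(dx),\qquad P(dx|y)=\frac{g(y-\Phi x)}{p_\Phi(y)}\,P(dx).$$

Write $x_y$ for the posterior mean and $\Sigma(\Phi)=\mathbb E\operatorname{Cov}(X|Y)$ for the MMSE matrix. The same quantities with $P_m$ in place of $P$ are $p_\Phi(y|m)$, $x_y(m)$ and $\Sigma_m(\Phi)$. Logarithms are natural, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $|\cdot|$ is the corresponding norm.

Let $X'$ be a second draw from the posterior, so that $X$ and $X'$ are i.i.d. given $Y$. Put

$$D=X-X',\qquad \epsilon'=Y-\Phi X'=\epsilon+\Phi D.$$

Swapping $X$ and $X'$ preserves the law of $(X,X',Y)$ and turns $(\epsilon',D)$ into $(\epsilon,-D)$. In particular, $\epsilon'$ has the law of $\epsilon$. If $\Sigma(\Phi)$ is finite, meaning that $\mathbb E|D|^2<\infty$, then

$$\mathbb E[DD^\top]=2\Sigma(\Phi),\qquad 
\mathbb E[\epsilon'D^\top]=\tfrac12\,\mathbb E[(\epsilon'-\epsilon)D^\top]=\Phi\Sigma(\Phi). \tag{3}$$

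We first compare two projections of the same signal, with the same noise. The quantity $\mathbb EL$ below equals the entropy difference $h(Z)-h(Y)$ whenever these entropies are finite.

**Theorem 1.** *Let $X$ have any law, and set*

$$\Psi=\Phi+\Delta,\qquad Z=\Psi X+\epsilon,\qquad L=\log\frac{p_\Phi(Y)}{p_\Psi(Z)}.$$

*If $\Sigma(\Phi)$ and $\Sigma(\Psi)$ are finite, then $L$ is integrable and*

$$\langle\Delta,R\Phi\Sigma(\Psi)\rangle\;\le\;\mathbb EL\;\le\;\langle\Delta,R\Psi\Sigma(\Phi)\rangle. \tag{4}$$

*If $\Sigma(\cdot)$ is bounded near $\Phi$, then as $\Delta\to0$,*

$$\mathbb EL=\langle\Delta,R\Phi\Sigma(\Phi)\rangle+o(|\Delta|). \tag{5}$$

*Proof.* Given $(X,Y)$, the vector $Z=Y+\Delta X$ is fixed and $X'$ has law $P(\cdot|Y)$. Since $Z-\Psi X'=\epsilon'+\Delta D$,

$$e^{-L}=\mathbb E\left[\frac{g(Z-\Psi X')}{g(Y-\Phi X')}\,\middle|\,X,Y\right]=\mathbb E[e^{-V}|X,Y],
\qquad V=\epsilon'^\top R\Delta D+\tfrac12(\Delta D)^\top R\Delta D.$$

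Jensen's inequality gives $L\le\mathbb E[V|X,Y]$. The variable $V$ is integrable, and by (3),

$$\mathbb EV=\langle\Delta,R\Phi\Sigma(\Phi)\rangle+\langle\Delta,R\Delta\Sigma(\Phi)\rangle=\langle\Delta,R\Psi\Sigma(\Phi)\rangle.$$

Exchanging $\Phi$ and $\Psi$ bounds $-L$ above by an integrable variable with mean $-\langle\Delta,R\Phi\Sigma(\Psi)\rangle$. This proves integrability and (4).

Now suppose $\Sigma(\cdot)$ is bounded near $\Phi$. Up to $O(|\Delta|^2)$, the two bounds in (4) are $\langle\Delta,R\Psi\Sigma(\Psi)\rangle$ and $\langle\Delta,R\Phi\Sigma(\Phi)\rangle$. It therefore suffices to show that $\Phi\Sigma(\Phi)=\mathbb E[\epsilon'D^\top]$ is continuous on this neighborhood.

With respect to $P(dx)P(dx')\,de$, the triple $(X,X',\epsilon')$ has density $g(e)g(y-\Phi x)/p_\Phi(y)$, where $y=\Phi x'+e$. This is continuous in $\Phi$ because $g$ is positive, bounded and continuous. By Scheffé's lemma (pointwise convergence of probability densities implies convergence in total variation), the law of $\epsilon'D^\top$ is continuous in $\Phi$. By Hölder's inequality,

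$$\mathbb E|\epsilon'D^\top|^{4/3}\le(\mathbb E|\epsilon|^4)^{1/3}\,(2\operatorname{tr}\Sigma(\Phi))^{2/3}.$$

Convergence in law with a bounded moment of order greater than one implies convergence of means, so (5) follows. □

The main result follows by subtraction.

**Theorem 2** (Chen et al., 2012). *In the model (1)–(2), suppose that $\mathbb E|X|^2<\infty$, or more generally that $\Sigma(\cdot)$ is bounded near $\Phi$. Then $I(C;Y)$ is differentiable at $\Phi$, and*

$$\nabla_\Phi I(C;Y)=R\Phi\widetilde\Sigma, \tag{6}$$

*where, with all MMSE matrices evaluated at $\Phi$,*

$$\widetilde\Sigma=\Sigma-\sum_{m=1}^Mw_m\Sigma_m
=\sum_{m=1}^Mw_m\int p_\Phi(y|m)\,(x_y(m)-x_y)(x_y(m)-x_y)^\top dy. \tag{7}$$

*Proof.* The first hypothesis implies the second, since $\Sigma\preceq\operatorname{Cov}(X)$.

The posterior at $y$ is the mixture of the class posteriors with weights $w_mp_\Phi(y|m)/p_\Phi(y)$. The covariance of a mixture is the mean of the covariances plus the covariance of the means. Integrating this identity against $p_\Phi(y)$ gives (7). In particular $w_m\Sigma_m\preceq\Sigma$ throughout the neighborhood, so Theorem 1 also applies to each $P_m$.

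The MI is the mean of $i=\log\big(p_\Phi(Y|C)/p_\Phi(Y)\big)$, which is integrable because $i\le-\log w_C$ and $\mathbb Ee^{-i}=1$. Applying (5) to $P$ and to each $P_m$, we obtain

$$\begin{aligned}
I(C;Z)-I(C;Y)&=\mathbb E\log\frac{p_\Phi(Y)}{p_\Psi(Z)}-\sum_{m=1}^Mw_m\,\mathbb E\left[\log\frac{p_\Phi(Y|m)}{p_\Psi(Z|m)}\,\middle|\,C=m\right]\\
&=\langle\Delta,R\Phi\widetilde\Sigma\rangle+o(|\Delta|).\qquad\square
\end{aligned}$$

The signal may be discrete, continuous or neither. The matrix $\Phi$ may have any rank, and $R$ may be any positive definite matrix.

## 3. Theoretical Analysis

This section concerns the scope of Theorem 2 and is not needed for its proof. Chen et al. state their result for any signal distribution. They leave implicit the finite second moments assumed in the result of Palomar & Verdú (2006) that they use. Our hypothesis includes that setting and goes beyond it:

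- The MMSE matrix is finite for every $\Phi$ exactly when $\mathbb E|X|^2<\infty$, because $\Sigma(0)=\operatorname{Cov}(X)$. Thus Theorem 2 covers every signal for which (6)–(7) are defined on all of $\mathbb R^{d\times p}$, including the Gaussian mixture models used by Chen et al.
- If $\Phi$ has full column rank, no assumption on the signal is needed. The identity $\Phi D=\epsilon'-\epsilon$ then bounds $\mathbb E|D|^2$ near $\Phi$.

One might hope that (6) holds wherever its right-hand side is defined. This is false.

**Theorem 3.** *For $p=M=2$ and $d=R=1$, there is a signal model such that $\Sigma(\cdot)$ is finite on a neighborhood of $\Phi=(1,0)$, but $I(C;Y)$ is not differentiable at that point.*

*Proof.* We use widely separated pairs of points, with the two points of the $n$th pair merging under a projection $(1,t_n)$. Let $C$ be uniform on $\{1,2\}$, let $N$ be independent of $C$ with $\Pr(N=n)=2^{-n}$ for $n\ge1$, and set

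$$X=(a_N,0)^\top+(C-1)v_N,\qquad v_n=\ell_n\,(1,-1/t_n)^\top.$$

Write $Y_t=(1,t)X+\epsilon$ and $F(t)=H(C|Y_t)$. Let $F_n(t)=\Pr(N<n)\,H(C|Y_t,N<n)$, with $F_1=0$. The function $F_n$ involves only the first $n-1$ pairs and is continuous by Theorem 2. For $n=1,2,\dots$ we can therefore choose, in order:

1. $t_n\in(0,4^{-n}]$ with $|F_n(t_n)-F_n(0)|\le4^{-n}$.
2. $\ell_n\ge n$ with $|v_n|^2e^{-\ell_n^2/32}\le1$.
3. $a_n$ so large that every difference $\delta$ between a point of pair $n$ and an earlier point has $\delta_1\ge\max(n,|\delta_2|)$.

*Finiteness.* Fix $\Phi=(s,t)$ with $s>3/4$ and $|t|<1/4$. When $X$ and $X'$ lie in different pairs, $|D|^2\le8|\Phi D|^2=8|\epsilon'-\epsilon|^2$, which is integrable. Let $g_1,g_2$ be the output densities of the two points of pair $n$, each of mass $q=2^{-n-1}$. The probability that $X$ and $X'$ are the two distinct points of this pair is at most

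$$2\int\frac{q^2g_1g_2}{qg_1+qg_2}\le q\int\sqrt{g_1g_2}=q\,e^{-(\Phi v_n)^2/8}.$$

For all but finitely many $n$, we have $|\Phi v_n|=\ell_n|s-t/t_n|\ge\ell_n/2$, and pair $n$ then contributes at most $2^{-n-1}$ to $\mathbb E|D|^2$. Hence $\Sigma(\Phi)$ is finite.

*Non-differentiability.* Since $(1,t_n)v_n=0$, conditioning on whether $N<n$, $N=n$ or $N>n$ gives

$$F(t_n)\ge F_n(t_n)+2^{-n}\log2.$$

At $t=0$, each projected point with pair index at least $n$ is at distance at least $n$ from every other projected point. The nearest-point rule therefore recovers $W=C\cdot\mathbf 1\{N\ge n\}$ from $Y_0$ unless $|\epsilon|\ge n/2$, an event of probability at most $2e^{-n^2/8}$. Since $W$ takes at most three values, Fano's inequality gives

$$F(0)\le H(C|Y_0,W)+H(W|Y_0)=F_n(0)+o(2^{-n}).$$

Thus $F(t_n)-F(0)\ge(\log2-o(1))\,2^{-n}$, while $t_n\le4^{-n}$. The difference quotients of $I(C;Y_t)=\log2-F(t)$ at $t=0$ are unbounded. □

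## 4. Related Methods

Chen et al. (2012) apply the Palomar–Verdú formula to the mixture and to each class, and then decompose the posterior covariance. Our passage from Theorem 1 to Theorem 2 follows theirs. The simplification lies in Theorem 1, which replaces the quoted formula and also proves it, since $I(X;Y)=h(Y)-h(\epsilon)$. Palomar & Verdú (2006) obtain that formula by differentiating the entropy integral and integrating by parts.

The closest earlier argument is that of Han & Song (2016, Section 2.1), written for the scalar channel. They hold $(X,\epsilon)$ fixed while the channel varies, as we do, and their derivative is the mean of the linear term of our $V$. To reach it, they move a derivative through both the outer expectation and the integral defining the output density, and defer the two justifications to an appendix. Keeping the quadratic term of $V$ costs no further calculation, by (3), and yields an inequality valid for every increment. Both interchanges disappear, and only the continuity of one expectation remains to be checked.

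Wadayama (2025, Proposition 3) treats the label information directly, for nonlinear encoders as well as linear ones, and expresses its gradient through a difference of score functions. That derivation assumes regularity conditions permitting the interchanges. To recover (6)–(7) from it, one must verify those conditions and convert the scores to posterior means.

The incremental channel proof (Guo et al., 2005) splits the Gaussian noise and then uses a low signal-to-noise expansion, which requires its own lemma. One inequality of the I-MMSE relation can be obtained without that expansion (Khribch & Chérief-Abdellatif, 2026, Lemma 4). These arguments compare a channel with a degraded version of itself, whereas (4) is two-sided and compares arbitrary matrices. Two-sided MMSE bounds on increments in the signal-to-noise ratio are also used by Reeves & Pfister (2025), who deduce them from the I-MMSE relation. The scalar relation without finite variance was studied by Wu & Verdú (2012).

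Our individual tools are classical. The symmetry between the signal and a posterior draw is the Nishimori identity (see, e.g., Miolane, 2018). Writing a ratio of partition functions as an exponential average is free energy perturbation (Zwanzig, 1954), and applying Jensen's inequality to it in both directions is the Gibbs–Bogoliubov inequality (Isihara, 1968). We are not aware of an earlier proof of the gradient formula by way of (4).

## 5. Conclusion

The gradient formula of Chen et al. follows from Jensen's inequality, the symmetry of two posterior draws, and a short continuity argument. No density is differentiated. The same proof gives the finite-increment bounds (4) and requires only a locally bounded MMSE matrix, a condition that cannot be relaxed to finiteness.
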